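# A SHORT PROOF OF THE CONSISTENCY OF THE HILBERT KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye, Györfi and Krzyżak proved that the kernel regression estimate with kernel $1/\|x\|^d$ is weakly consistent when $X$ has a density on $\mathbb R^d$ and $Y$ is bounded, and that it need not be strongly consistent. We give a short proof of their entire theorem. One truncation and Chebyshev's inequality show that the numerator and the denominator, each divided by $n\log n$, converge in probability. The same weak law, together with the Borel-Cantelli lemma, rules out strong convergence.

**Keywords and phrases.** Hilbert kernel, Nadaraya-Watson estimate, interpolation, consistency, truncation, weak law of large numbers.

**2020 Mathematics Subject Classifications:** Primary 62G08; secondary 62G20, 60F05.

## 1. Introduction.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. pairs in $\mathbb R^d\times\mathbb R$, and write $m(x)=\mathbf E\{Y|X=x\}$. The *Hilbert estimate* of $m$ is

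$$m_n(x)=\frac{\sum_{i=1}^n Y_i\,\|x-X_i\|^{-d}}{\sum_{i=1}^n \|x-X_i\|^{-d}},$$

with $m_n(X_i)=Y_i$. It is a kernel estimate in the sense of Nadaraya (1964) and Watson (1964), and an interpolation formula of the type proposed by Shepard (1968).

Devroye, Györfi and Krzyżak (1998) proved the Theorem below. They split the error into noise and bias, sort the data by distance from $x$, and represent the resulting order statistics by exponential random variables. They then apply the Hájek-Rényi inequality, summation by parts, a binomial comparison and Hoeffding's inequality. Their counterexample to strong convergence uses the conditional Borel-Cantelli lemma and two lemmas on divergent random series.

We know of no simpler earlier proof at this level of generality. Mitra and Sire (2021) found the exact asymptotic risk, but under additional regularity assumptions. Wang and Scott (2022) obtained consistency on Riemannian manifolds by reduction to the 1998 theorem. Barzilai, Kornowski and Shamir (2025) quote that theorem and study exponents other than $d$. The work closest to this note is that of Devroye and Krzyżak (1999), who showed that the denominator of $m_n$, suitably normalized, is a weakly consistent density estimate. Their result is the second limit in (2) below, which we prove again.

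Our observation is that the numerator and the denominator both yield to the truncation used by Feller (1968, section X.4) for the St. Petersburg game. The hypothesis that this argument needs is exactly what Lebesgue's differentiation theorem supplies. The data never have to be sorted, and noise never has to be separated from bias.

**THEOREM** (Devroye, Györfi and Krzyżak, 1998). *Suppose that $Y$ is bounded and that $X$ has an arbitrary density $f$ on $\mathbb R^d$. As $n\to\infty$:*

*(i) $m_n(x)\to m(x)$ in probability, for almost every $x$ such that $f(x)>0$.*

*(ii) $\int|m_n(x)-m(x)|f(x)\,dx\to0$ in probability.*

*(iii) For a suitable such distribution on $[0,1]\times\{-1,1\}$, we have $\mathbf P\{m_n(x)\to m(x)\}=0$ at every $x$ such that $f(x)>0$.*

Besides Fubini's theorem, dominated convergence, and the inequalities of Markov and Chebyshev, the proof uses two textbook facts.

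- *Lebesgue's differentiation theorem* (Wheeden and Zygmund, 1977). If $g$ is integrable on $\mathbb R^d$, then for almost every $x$, the average of $g$ over a ball centered at $x$ tends to $g(x)$ as the radius tends to zero.
- *The second Borel-Cantelli lemma* (Chow and Teicher, 1978). If the events $A_n$ are independent and $\sum_n\mathbf P\{A_n\}=\infty$, then $\mathbf P\{A_n\text{ i.o.}\}=1$.

## 2. Proof of parts (i) and (ii).

Rescale so that $|Y|\le1$. Fix $x$, let $V_d$ be the volume of the unit ball, and put

$$Z=\frac1{V_d\|x-X\|^d},\qquad Z_i=\frac1{V_d\|x-X_i\|^d}.$$

We have $Z>s$ exactly when $X$ lies in the open ball of volume $1/s$ centered at $x$. Hence $s\,\mathbf E\{YI_{Z>s}\}$ and $s\,\mathbf P\{Z>s\}$ are the averages of $mf$ and $f$ over that ball. By Lebesgue's theorem, for almost every $x$,

$$s\,\mathbf E\{YI_{Z>s}\}\to m(x)f(x),\qquad s\,\mathbf P\{Z>s\}\to f(x)<\infty\qquad(s\to\infty).\tag{1}$$

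At such a point, Lemma 1 below, applied first to $Y$ and then with $1$ in place of $Y$, gives

$$\frac1{n\log n}\sum_{i=1}^nY_iZ_i\to m(x)f(x),\qquad\frac1{n\log n}\sum_{i=1}^nZ_i\to f(x)\qquad\text{in probability}.\tag{2}$$

The ratio of the two left-hand sides is $m_n(x)$, so (i) follows.

Since $|m_n-m|\le2$, part (i) implies that $\mathbf E|m_n(x)-m(x)|\to0$ for almost every $x$ with $f(x)>0$. By Fubini's theorem and dominated convergence, $\mathbf E\int|m_n-m|f\to0$, which proves (ii). $\square$

**LEMMA 1.** *Let $(Y,Z),(Y_1,Z_1),(Y_2,Z_2),\ldots$ be i.i.d. pairs with $|Y|\le1$ and $Z\ge0$. Suppose that $s\,\mathbf P\{Z>s\}$ stays bounded and that $s\,\mathbf E\{YI_{Z>s}\}\to a$ as $s\to\infty$. Then*

$$\frac1{n\log n}\sum_{i=1}^nY_iZ_i\to a\quad\text{in probability}.$$

PROOF. Let $C=\sup_{s>0}s\,\mathbf P\{Z>s\}<\infty$. Put $t=n\log n$ and $T=\min(Z,t)=\int_0^tI_{Z>s}\,ds$. By Fubini's theorem,

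$$\mathbf E\{YT\}=\int_0^t\mathbf E\{YI_{Z>s}\}\,ds=(a+o(1))\log t,\tag{3}$$

because the integrand is bounded and equals $(a+o(1))/s$ as $s\to\infty$. Also,

$$\mathbf E\{T^2\}=\int_0^t2s\,\mathbf P\{Z>s\}\,ds\le2Ct.$$

As $\log t/\log n\to1$, the truncated sum $t^{-1}\sum_{i=1}^nY_i\min(Z_i,t)$ has mean $a+o(1)$. Its variance is at most $n\mathbf E\{T^2\}/t^2\le2C/\log n$. By Chebyshev's inequality, it tends to $a$ in probability. Finally, it differs from $t^{-1}\sum_{i=1}^nY_iZ_i$ with probability at most $n\mathbf P\{Z>t\}\le C/\log n\to0$. $\square$

## 3. Proof of part (iii).

We keep the example of Devroye, Györfi and Krzyżak: $X$ is uniform on $[0,1]$ and $Y$ is an independent fair random sign, so that $m\equiv0$. Fix any $x\in[0,1]$, define $Z$ and $Z_i$ as in section 2, and write $S_n=Z_1+\cdots+Z_n$. For all large $s$ we have $\mathbf P\{Z>s\}=b/s$, where $b=1$ if $0<x<1$ and $b=1/2$ at the endpoints. Consider the events

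$$A_n=[Z_{n+1}>4n\log n],\qquad B_n=[S_n\le2n\log n].$$

When both occur, the newest observation has more than twice the weight of all the others together, and so

$$|m_{n+1}(x)|\ge\frac{Z_{n+1}-S_n}{Z_{n+1}+S_n}\ge\frac13.$$

The $A_n$ are independent and $\sum_{n\ge2}1/(n\log n)=\infty$, so $\mathbf P\{A_n\text{ i.o.}\}=1$. Lemma 1, with $1$ in place of $Y$, gives $\mathbf P\{B_n\}\to1$. Moreover, $B_n$ depends only on $X_1,\ldots,X_n$, while $A_n,A_{n+1},\ldots$ depend only on later observations. By Lemma 2 below, almost surely $|m_{n+1}(x)|\ge1/3$ for infinitely many $n$. This proves (iii). $\square$

Lemma 2 is a form of the classical Feller-Chung lemma (see Chow and Teicher, 1978). We include the standard proof.

**LEMMA 2.** *Suppose that $\mathbf P\{A_n\text{ i.o.}\}=1$, that $\mathbf P\{B_n\}\to1$, and that each $B_n$ is independent of the $\sigma$-field generated by $A_n,A_{n+1},\ldots$. Then $\mathbf P\{A_n\cap B_n\text{ i.o.}\}=1$.*

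PROOF. For $N\le n\le M$, let $D_n$ be the event that $A_n$ occurs and none of $A_{n+1},\ldots,A_M$ does. These events partition $\bigcup_{n=N}^MA_n$, and $D_n$ is independent of $B_n$. Thus,

$$\mathbf P\Big\{\bigcup_{n\ge N}(A_n\cap B_n)\Big\}\ \ge\ \sum_{n=N}^M\mathbf P\{D_n\}\,\mathbf P\{B_n\}\ \ge\ \mathbf P\Big\{\bigcup_{n=N}^MA_n\Big\}\inf_{n\ge N}\mathbf P\{B_n\}.$$

Let $M\to\infty$ and then $N\to\infty$. $\square$

The proof of the Theorem is now complete.

## 4. Extensions.

The same two lemmas give somewhat more than the Theorem. In this section, $X$ has an arbitrary density $f$, and we assume only that $\mathbf E|Y|<\infty$. Conditional quantities refer to a fixed regular conditional distribution of $Y$ given $X$.

**PROPOSITION 1.** *Part (i) of the Theorem remains true for integrable $Y$.*

PROOF. Only the first limit in (2) needs attention. For $k=1,2,\ldots$, put

$$g_k(x)=\mathbf E\{YI_{|Y|\le k}|X=x\},\qquad r_k(x)=\mathbf E\{|Y|I_{|Y|>k}|X=x\}.$$

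At almost every $x$ with $f(x)>0$, we have $|m(x)-g_k(x)|\le r_k(x)\to0$ as $k\to\infty$, and the conclusion of Lebesgue's theorem holds for $f$ and for all the functions $g_kf$ and $r_kf$. Fix such an $x$, and let $t=n\log n$ and $T=\min(Z,t)$. By Lemma 1,

$$\frac1t\sum_{i=1}^nY_iI_{|Y_i|\le k}Z_i\to g_k(x)f(x)\quad\text{in probability}.$$

The computation (3) is valid for any integrable response, so $\mathbf E\{|Y|I_{|Y|>k}T\}=(r_k(x)f(x)+o(1))\log t$. For $\epsilon>0$, Markov's inequality then gives

$$\mathbf P\Big\{\frac1t\sum_{i=1}^n|Y_i|I_{|Y_i|>k}Z_i>\epsilon\Big\}\le n\mathbf P\{Z>t\}+\frac{n\,\mathbf E\{|Y|I_{|Y|>k}T\}}{\epsilon t}\to\frac{r_k(x)f(x)}\epsilon$$

as $n\to\infty$. Letting $k\to\infty$ yields the first limit in (2). $\square$

Next, strong convergence fails almost everywhere that the response is noisy, whatever the density.

**PROPOSITION 2.** *At almost every $x$ such that $f(x)>0$ and the law of $Y$ given $X=x$ is not a point mass, $\limsup_nm_n(x)>m(x)$ almost surely.*

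PROOF. For almost every such $x$, (2) holds and, by Lebesgue's theorem,

$$s\,\mathbf P\{Z>s,\,Y>q\}\to f(x)\,\mathbf P\{Y>q|X=x\}\qquad(s\to\infty)$$

for every rational $q$. Since the conditional law is not a point mass, this limit is positive for some rational $q>m(x)$. With that $q$, and for $n\ge3$, put

$$A_n=[Z_{n+1}>n\log n\log\log n,\ Y_{n+1}>q],$$

$$B_n=[S_n\le2f(x)\,n\log n,\ m_n(x)\ge m(x)-1].$$

The $A_n$ are independent, $\sum_n\mathbf P\{A_n\}=\infty$, and $\mathbf P\{B_n\}\to1$ by (2). As in section 3, Lemma 2 shows that almost surely $A_n\cap B_n$ occurs infinitely often. On that event, $w_n=S_n/S_{n+1}\le2f(x)/\log\log n$, and

$$m_{n+1}(x)=w_nm_n(x)+(1-w_n)Y_{n+1}\ge w_n(m(x)-1)+(1-w_n)q.$$

Hence $\limsup_nm_n(x)\ge q>m(x)$ almost surely. $\square$
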